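# A Short Proof of the Angle Recurrences for ResNet and Batch-normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Furusho and Ikeda derived recurrence relations for the length and the angle of feature vectors in a randomly initialized multilayer perceptron, ResNet, and ResNet with batch-normalization (BN). We give a shorter proof of all three, for every width and depth. Replacing the product of two ReLUs by the ReLU of a product reduces the Gaussian calculation to the integral of a constant plus a cosine. One inner-product formula then gives the lengths, the angles, and the BN variance. The same argument proves that large angles contract more strongly than small ones and that the skip-connection and the BN weaken the contraction. As in the original proof, the BN statistics are averaged over the weights as well as the data. We show that the recurrence is false otherwise.

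**Keywords:** Deep learning, ResNet, Batch-normalization, Signal propagation, Arc-cosine kernel

## 1. Introduction

A random ReLU layer brings the directions of two inputs closer together, so a deep multilayer perceptron (MLP) loses the angular separation of its data. Furusho and Ikeda (2019) quantified how the skip-connection (He et al., 2016) and batch-normalization (BN; Ioffe and Szegedy, 2015) slow this loss. Their main result, Theorems 2, 5, and 6 of their paper, gives the change of the length and the angle across one block of each architecture.

The difficulty lies in the mean of a product of two ReLUs of correlated Gaussians, the arc-cosine kernel of Cho and Saul (2009). This kernel has been evaluated by contour integration in that paper, by Hermite expansions (Daniely et al., 2016), by a distributional differential equation (Tsuchida et al., 2018), and by Gaussian integration by parts (Jakub and Nica, 2024). The most elementary proof that we know is that of Gulcu and Gungor (2019), who corrected a calculation of Giryes et al. (2016). It uses polar coordinates, solves a pair of inequalities to locate the sector where both units are active, and integrates a product of shifted cosines over that sector. Furusho and Ikeda follow this route, and then calculate the lengths, the inner products, and the BN variance separately.

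In this work, we shorten both stages. First, we use sign symmetry to merge the two ReLUs before integrating. For jointly Gaussian standard normal variables $X,Y$ with correlation $\cos\theta$, and the ReLU $\phi$, this gives

$$
2\,\mathbb E[\phi(X)\phi(Y)]=\mathbb E\,\phi(XY)=\frac1\pi\int_0^\pi\phi(\cos\theta+\cos t)\,dt .
$$

There is no sector to locate and no phase shift to carry through the integral. Second, we calculate a single inner product for residual blocks, whose diagonal gives both the length and the BN variance. Polar coordinates and the product-to-sum formula are taken from the proof of Gulcu and Gungor. The merging step is elementary, but we are not aware of its earlier use for these recurrences.

## 2. Preliminaries

### 2.1. Problem settings

Let $x(1),\dots,x(N)\in\mathbb R^D$ be a fixed mini-batch, where $D\ge1$, and let $x$ be drawn uniformly from it. For the BN only, we assume that each coordinate of $x$ has mean zero and variance one. This is the standardization used in Eq. 26 of Furusho and Ikeda (2019). We need only its consequence $\mathbb E\|x\|^2=D$.

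### 2.2. Neural networks

Let $h^0=x$, and let $\phi(a)=\max\{a,0\}$ act on each coordinate. Block $l\ge0$ has one of the following forms.

**MLP:**

$$h^{l+1}=\phi(W^lh^l).\tag{1}$$

**ResNet:**

$$h^{l+1}=h^l+V^l\phi(W^lh^l).\tag{2}$$

**ResNet with BN:**

$$h^{l+1}=h^l+V^l\phi\big(\mathrm{BN}(W^lh^l)\big),\qquad \mathrm{BN}(u)_i=\frac{u_i-\mathbb E[u_i]}{\sqrt{\mathrm{Var}(u_i)}}.\tag{3}$$

The matrices are $D\times D$, with entries $W^l_{ij}\sim\mathcal N(0,2/D)$ and $V^l_{ij}\sim\mathcal N(0,1/D)$. The entries are independent of one another and of $x$.

The mean and the variance in Eq. 3 are taken over both $x$ and the weights. Furusho and Ikeda mention only the mini-batch when they define the BN, but their proof (Eqs. 25–26) averages over the weights too. Appendix C shows that their theorem needs this convention.

### 2.3. Signal propagation

Fix two nonzero feature vectors $h^l(n),h^l(m)$, and let $\theta\in[0,\pi]$ be their angle. With the expectation taken over the weights of block $l$, the inner product, the length, and the angle after that block are defined by

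$$
\begin{gathered}
q^{l+1}(n,m)=\mathbb E\big[h^{l+1}(n)^Th^{l+1}(m)\big],\qquad q^{l+1}(n)=q^{l+1}(n,n),\\
\angle^{l+1}(n,m)=\arccos\frac{q^{l+1}(n,m)}{\sqrt{q^{l+1}(n)\,q^{l+1}(m)}}.
\end{gathered}\tag{4}
$$

We write

$$\psi(\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\qquad f_\lambda(\theta)=\arccos\{\lambda\psi(\theta)+(1-\lambda)\cos\theta\}.$$

## 3. Main results

### 3.1. Signal propagation

The three recurrences can be stated together. All proofs are given in the appendices.

**Theorem 1** (Furusho and Ikeda, 2019, Theorems 2, 5, and 6). *For every $D\ge1$ and $l\ge0$,*

$$q^{l+1}(n)=\gamma\,\|h^l(n)\|^2,\qquad \angle^{l+1}(n,m)=f_\lambda(\theta),\tag{5}$$

*where $\gamma$ and $\lambda$ are given in Table 1.*

Table 1: Coefficients of block $l$.

| Model | $\gamma$ | $\lambda$ |
|---|---|---|
| MLP | $1$ | $1$ |
| ResNet | $2$ | $1/2$ |
| ResNet with BN | $(l+3)/(l+2)$ | $1/(l+3)$ |

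The original theorems also assert, with reference to a plot, that the MLP decreases large angles more strongly than small ones, and that the other two models relax this decrease. The next theorem proves these assertions.

**Theorem 2.** *For $0<\theta\le\pi$ and $0<\lambda\le1$, the ratio $f_\lambda(\theta)/\theta$ lies in $(0,1)$ and is strictly decreasing in each of $\theta$ and $\lambda$.*

**Remark 3.** A larger angle therefore loses more, in both relative and absolute terms. Since $1>1/2>1/(l+3)$, every positive angle is contracted most by the MLP and least by the ResNet with BN. For the MLP, the analogous property of distances is known (Gulcu and Gungor, 2019; Matzberger and Prochno, 2026).

### 3.2. Co-activation at initialization

The proof of Theorem 1 also gives the probability that a unit responds to both inputs.

**Corollary 4** (Furusho and Ikeda, 2019, Theorem 11). *Each row $w^T$ of $W^l$ satisfies*

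$$P\big(w^Th^l(n)>0,\ w^Th^l(m)>0\big)=\frac12\Big(1-\frac\theta\pi\Big).$$

## 4. Conclusion

The recurrences for the three architectures follow from one elementary integral and one inner-product formula. The integral also shows why large angles contract more strongly. We have not revisited the small-angle approximation or the discussion of training in the original paper, on which the recurrences do not depend.

## References

D. Balduzzi, M. Frean, L. Leary, J. P. Lewis, K. W.-D. Ma, and B. McWilliams. The shattered gradients problem: If resnets are the answer, then what is the question? In *International Conference on Machine Learning*, 2017.

Y. Cho and L. K. Saul. Kernel methods for deep learning. In *Advances in Neural Information Processing Systems*, 2009.

A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. In *Advances in Neural Information Processing Systems*, 2016.

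S. De and S. L. Smith. Batch normalization biases residual blocks towards the identity function in deep networks. In *Advances in Neural Information Processing Systems*, 2020.

Y. Furusho and K. Ikeda. ResNet and batch-normalization improve data separability. In *Asian Conference on Machine Learning*, 2019.

R. Giryes, G. Sapiro, and A. M. Bronstein. Deep neural networks with random Gaussian weights: A universal classification strategy? *IEEE Transactions on Signal Processing*, 64(13):3444–3457, 2016.

T. C. Gulcu and A. Gungor. Comments on "Deep neural networks with random Gaussian weights: A universal classification strategy?". arXiv:1901.02182, 2019.

K. He, X. Zhang, S. Ren, and J. Sun. Deep residual learning for image recognition. In *IEEE Conference on Computer Vision and Pattern Recognition*, 2016.

S. Ioffe and C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. In *International Conference on Machine Learning*, 2015.

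C. Jakub and M. Nica. Depth degeneracy in neural networks: Vanishing angles in fully connected ReLU networks on initialization. *Journal of Machine Learning Research*, 25, 2024.

K. Luther and H. S. Seung. Sample variance decay in randomly initialized ReLU networks. arXiv:1902.04942, 2019.

S. Matzberger and J. Prochno. The information cost of depth in random ReLU networks. arXiv:2612.30696, 2026.

R. Tsuchida, F. Roosta-Khorasani, and M. Gallagher. Invariance of weight distributions in rectified MLPs. In *International Conference on Machine Learning*, 2018.

## Appendix A. Proof of the recurrence relations (Theorem 1 and Corollary 4)

We begin with the only integral that the proof requires.

**Lemma 5.** *Let $X,Y$ be jointly Gaussian standard normal variables with correlation $\cos\theta$, where $\theta\in[0,\pi]$. Let $T$ be uniform on $[0,\pi]$. Then*

$$2\,\mathbb E[\phi(X)\phi(Y)]=\mathbb E\,\phi(\cos\theta+\cos T)=\psi(\theta).\tag{6}$$

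**Proof.** A standard Gaussian vector in the plane has a radius $R$ with $\mathbb ER^2=2$ and an independent uniform angle $U$. Projecting it onto two unit vectors at angle $\theta$, we may take $X=R\cos U$ and $Y=R\cos(U-\theta)$. Then

$$XY=\tfrac12R^2\{\cos\theta+\cos(2U-\theta)\}.\tag{7}$$

The angle $2U-\theta$ is uniform modulo $2\pi$, so its cosine has the law of $\cos T$. Also, $\phi(XY)=\phi(X)\phi(Y)+\phi(-X)\phi(-Y)$, and the two summands have the same mean by symmetry. Hence

$$2\,\mathbb E[\phi(X)\phi(Y)]=\mathbb E\,\phi(XY)=\mathbb E\,\phi(\cos\theta+\cos T)=\frac1\pi\int_0^{\pi-\theta}(\cos\theta+\cos t)\,dt=\psi(\theta).\qquad\blacksquare$$

Below we abbreviate $h=h^l(n)$ and $h'=h^l(m)$, and drop the block index from the weights.

### A.1. Recurrence relation of MLP

For each of the $D$ rows $w^T$ of $W$, the pair $(w^Th,w^Th')$ has the law of $\sqrt{2/D}\,(\|h\|X,\|h'\|Y)$. Summing Eq. 6 over the rows gives

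$$\mathbb E\big[\phi(Wh)^T\phi(Wh')\big]=\|h\|\|h'\|\,\psi(\theta).\tag{8}$$

Since $\psi(0)=1$, the case $h'=h$ gives $\gamma=1$. Eq. 4 then gives $\lambda=1$.

Corollary 4 follows from Eq. 7 and the same symmetry:

$$P(X>0,Y>0)=\tfrac12P(XY>0)=\tfrac12P(T<\pi-\theta)=\tfrac12(1-\theta/\pi).$$

### A.2. Recurrence relation of ResNet

For a constant $s>0$, let $F_s(h)=h+V\phi(Wh/s)$. The matrix $V$ is independent of $W$, with $\mathbb EV=0$ and $\mathbb E[V^TV]=I$. Averaging over $V$ and then using Eq. 8, we get

$$\mathbb E\big[F_s(h)^TF_s(h')\big]=\|h\|\|h'\|\{\cos\theta+s^{-2}\psi(\theta)\}.$$

The case $h'=h$ gives the length, and Eq. 4 gives the angle. Thus $F_s$ satisfies Eq. 5 with

$$\gamma=1+\frac1{s^2},\qquad\lambda=\frac1{1+s^2}.\tag{9}$$

The ResNet is the case $s=1$.

### A.3. Recurrence relation of ResNet with BN

Since $W^l$ is centered and independent of $h^l$, every coordinate of $W^lh^l$ has mean zero and variance $s_l^2=(2/D)\,\mathbb E\|h^l\|^2$. Block $l$ is therefore $F_{s_l}$, and $s_0^2=2$. The length formula of Eq. 9 holds trivially at $h^l=0$ as well, so averaging it over $h^l$ gives

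$$s_{l+1}^2=(1+s_l^{-2})\,s_l^2=s_l^2+1.$$

Hence $s_l^2=l+2$, and Eq. 9 gives the last row of Table 1. This proves Theorem 1. $\blacksquare$

The linear growth of the variance under the BN also appears in Balduzzi et al. (2017) and De and Smith (2020).

## Appendix B. Proof of Theorem 2

Apply $\phi(a)-a=\phi(-a)$ in Eq. 6. Since $\cos T$ is symmetric about zero, we obtain $\psi(\theta)-\cos\theta=\mathbb E\,\phi(\cos T-\cos\theta)$. Therefore

$$\rho(\theta):=\frac{\psi(\theta)-\cos\theta}{1-\cos\theta}=\mathbb E\,\phi\Big(1-\frac{1-\cos T}{1-\cos\theta}\Big).$$

The integrand is nondecreasing in $\theta$. When $0<T<\theta$, it is positive and strictly increasing. So $\rho$ is positive and strictly increasing on $(0,\pi]$, with $\rho(\pi)=1/2$.

The definition of $f_\lambda$ now reads $1-\cos f_\lambda(\theta)=(1-\lambda\rho(\theta))(1-\cos\theta)$. By the half-angle formula,

$$\frac{f_\lambda(\theta)}{\theta}=\frac{\arcsin(\kappa\sin t)}{t},\qquad t=\frac\theta2,\quad\kappa=\sqrt{1-\lambda\rho(\theta)}\in(0,1).\tag{10}$$

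This quotient is strictly increasing in $\kappa$, from $0$ at $\kappa=0$ to $1$ at $\kappa=1$. For fixed $\kappa$, it is nonincreasing in $t\in(0,\pi/2]$. Indeed, its numerator vanishes at zero and is concave, having the decreasing derivative $\kappa/\sqrt{1+(1-\kappa^2)\tan^2t}$. Since $\kappa$ strictly decreases in each of $\theta$ and $\lambda$, the theorem follows. $\blacksquare$

## Appendix C. Necessity of the BN convention

This appendix is not used in the proofs above. Statistics over the data alone are known to behave differently from statistics over the data and the weights (Luther and Seung, 2019). We show that the former would make Theorem 1 false at every width.

Suppose that Eq. 3 uses the mini-batch statistics for fixed weights. Take the standardized mini-batch $x(1)=(1,\dots,1)^T$, $x(2)=-x(1)$. On a mini-batch of two points, the BN sends any two distinct values to $+1$ and $-1$. Thus, almost surely,

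$$h^1(1)=x(1)+V^0\phi(\sigma),\qquad h^1(2)=-x(1)+V^0\phi(-\sigma)$$

for a sign vector $\sigma$ independent of $V^0$. The difference $2x(1)+V^0\sigma$ is almost surely nonzero. Given these two feature vectors, the BN in the next block outputs $\tau$ and $-\tau$, where $\tau$ is a uniform sign vector. Since $\mathbb E\|\phi(\tau)\|^2=D/2$, averaging over $W^1$ and $V^1$ gives

$$q^{l+1}(1)=\|h^l(1)\|^2+\frac D2\qquad\text{at }l=1.$$

Table 1 would give $\frac43\|h^1(1)\|^2$, which agrees only if $\|h^1(1)\|^2=3D/2$. This event has probability zero: given $\sigma$, the vector $h^1(1)$ either has a density or equals $x(1)$, whose squared norm is $D$.
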